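# Linear convergence of a restarted proximal gradient method for Tikhonov regularized correction of absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The Tikhonov regularized correction of an infeasible absolute value equation is a nonsmooth, nonconvex fractional program. Chen and Han proved that a proximal gradient method (PGM) converges to a critical point of it, at a rate depending on an undetermined Kurdyka–Łojasiewicz exponent. We show that their iterates always converge at the rate $O(k^{-1/2})$, and that this order is attained. We then propose a restarted PGM with closed-form steps which converges R-linearly for every instance, every positive regularization parameter and every initial point. No growth, error bound or complementarity condition is assumed. The limit is directionally stationary, and it is a local minimizer for almost every coefficient matrix. If the restarts also try the sign patterns of nearly degenerate coordinates, within the same budget of steps, the limit is a local minimizer for every instance. The constants in the rates depend on the instance and the initial point.

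**Keywords** Absolute value equation, Tikhonov regularization, Fractional programming, Linear convergence, Local minimizer.

**Mathematics Subject Classifications (2020)** 65K05, 90C26, 90C32

## 1 Introduction

An absolute value equation (AVE) is a system
$$Ax-|x|=b, \tag{1.1}$$
with $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and the absolute value taken entrywise. It is closely tied to linear complementarity [18]. When (1.1) has no solution, one may look for a small change of $A$ and $b$ that restores solvability. Adding a Tikhonov term [16] and eliminating the change of the data [6, Lemma 2.5] leads to
$$\min_{x\in\mathbb R^n}\ F(x):=\frac{\|Ax-|x|-b\|^2}{1+\|x\|^2}+\lambda\|x\|^2. \tag{1.2}$$
Throughout, $\lambda>0$ and $b\neq0$. The latter holds whenever (1.1) is infeasible.

Hashemi and Ketabchi [13] treated (1.2) numerically by smoothing. Chen and Han [6] applied a proximal gradient method (PGM) in the spirit of [9, 21]. Their main theorem [6, Theorem 3.2] states that the iterates have finite length and converge to a critical point. Their rate estimate [6, Theorem 3.3] involves a Kurdyka–Łojasiewicz (KŁ) exponent that is left undetermined, and the limit is not guaranteed to be a minimizer. Moreover, each step requires the exact solution of a nonsmooth, nonseparable subproblem.

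Three other lines of work are close to ours.

- The KŁ exponent $3/4$ is known for quadratics on the sphere [11] and at minimizers of the trust region subproblem [14]. Chen, Pan and Qi [5] recently proved it for piecewise linear-quadratic functions on the sphere. This exponent is sharp and yields only sublinear rates.
- For smooth functions with fourth-order growth, Davis, Drusvyatskiy and Jiang [8] obtain a nearly linear rate, namely $O(\log^2(1/\varepsilon))$ gradient evaluations, when the method starts near a minimizer. See also [7].
- For fractional programs with a finite-max denominator, active-set methods produce directionally stationary accumulation points [3, 12].

We strengthen the theorem of Chen and Han in two stages.

1. **The rate of PGM** (Theorem 3.1 and Example 5.1). Their method satisfies $\|x^k-x^*\|=O(k^{-1/2})$ and $F(x^k)-F(x^*)=O(k^{-2})$ in every dimension. Both orders are attained. For each $(A,b)$, sublinear convergence can occur for only finitely many $\lambda$.
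2. **Linear convergence without exceptions** (Theorem 4.1, the main result). A restarted PGM converges R-linearly for all data and all initial points. It uses $O(k)$ matrix–vector products to reach iteration $k$ and needs no inner solver. With its basic restart rule, the limit is directionally stationary, and it is a local minimizer for almost every $A$. With its extended rule, which enumerates the signs of nearly degenerate coordinates, the limit is always a local minimizer.

The first stage is the counterpart for (1.2) of [5, 11, 14], and its cell-by-cell analysis parallels [5]. The second does not follow from the usual KŁ rate analysis, because $F$ need not admit an exponent below $3/4$. The key observation is that slow progress can occur only near finitely many points. Near each of them, a suitable restart either converges linearly or falls below the value at that point. All rates are asymptotic, and we do not claim a polynomial complexity bound.

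Section 2 describes the local structure of $F$. Section 3 introduces a closed-form step and determines the rate of PGM. Section 4 presents and analyzes the restarted method. Section 5 gives two examples, and Section 6 concludes.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, $M^\dagger$ for the pseudoinverse, and $\operatorname{sgn}x\in\{-1,0,1\}^n$ for the sign vector. The letters $C,c$ denote positive constants that may change from line to line. Put
$$g(x)=1+\|x\|^2,\qquad r(x)=Ax-|x|-b,$$
$$\mu(x)=\lambda(1+2\|x\|^2)-F(x)=\lambda g(x)-\frac{\|r(x)\|^2}{g(x)}.$$
The function $F$ is locally Lipschitz and coercive. Since $b\ne0$, its minimum is positive.

### 2.1 Sign cells and basic identities

For $\sigma\in\{-1,0,1\}^n$, let $S_\sigma=\{x:\operatorname{sgn}x=\sigma\}$. This *cell* is open in its linear span $V_\sigma$. Let $P_\sigma$ be the orthogonal projection onto $V_\sigma$, and let $B_\sigma:V_\sigma\to\mathbb R^n$ be the restriction of $A-\operatorname{diag}\sigma$.

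Replacing $r(x)$ by $B_\sigma x-b$ in $F$ and $\mu$ defines smooth functions $F_\sigma$ and $\mu_\sigma$ on $V_\sigma$. They agree with $F$ and $\mu$ on $\operatorname{cl}S_\sigma$. Set
$$G_\sigma(x)=B_\sigma^\top(B_\sigma x-b)+\mu_\sigma(x)x\in V_\sigma,\qquad R(x)=\|G_{\operatorname{sgn}x}(x)\|.$$
If $x\in\operatorname{cl}S_\sigma$ and $\sigma_i\ne0$, then
$$[G_\sigma(x)]_i=[A^\top r(x)]_i-\sigma_ir_i(x)+\mu(x)x_i. \tag{2.1}$$

**Definition 2.1** A point $x$ is *directionally stationary* if $F'(x;d)\ge0$ for all $d$. It is *nondegenerate* if $|[A^\top r(x)]_i|\ne|r_i(x)|$ for every $i$ with $x_i=0$.

Directional stationarity means that $0$ is a Fréchet subgradient. It therefore implies the criticality condition $0\in\partial F(x)$ of [6].

Define
$$\ell_x(y)=2\langle A^\top r(x)+\mu(x)x,\,y-x\rangle-2\langle r(x),|y|-|x|\rangle.$$

**Lemma 2.1 (Exact expansions)** *Write $d=y-x$ and $s=\|y\|^2-\|x\|^2$. For $x,y\in\mathbb R^n$,*
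$$g(y)\big(F(y)-F(x)\big)=\ell_x(y)+\|r(y)-r(x)\|^2+\mu(x)\|d\|^2+\lambda s^2. \tag{2.2}$$
*For $x,y\in V_\sigma$,*
$$g(y)\big(F_\sigma(y)-F_\sigma(x)\big)=2\langle G_\sigma(x),d\rangle+\|B_\sigma d\|^2+\mu_\sigma(x)\|d\|^2+\lambda s^2. \tag{2.3}$$
*In particular, $\nabla F_\sigma=2G_\sigma/g$.*

*Proof* The left side of (2.2) equals $\|r(y)\|^2+(\lambda\|y\|^2-F(x))g(y)$, which vanishes at $y=x$. Subtracting its value at $y=x$ rewrites it as
$$\|r(y)\|^2-\|r(x)\|^2+\mu(x)s+\lambda s^2.$$
Now expand $\|r(y)\|^2$ around $r(x)$ and use $s=2\langle x,d\rangle+\|d\|^2$. The same computation gives (2.3). ∎

### 2.2 Local structure at a zero of $G_\sigma$

Let $\bar x\in V_\sigma$ satisfy $G_\sigma(\bar x)=0$. Define the symmetric operators
$$M=B_\sigma^\top B_\sigma+\mu_\sigma(\bar x)I,\qquad H=M+4\lambda\bar x\bar x^\top$$
on $V_\sigma$. Note that $M\bar x=B_\sigma^\top b$. For $x=\bar x+d\in V_\sigma$, put
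$$\varphi=F_\sigma(x)-F_\sigma(\bar x),\qquad s=2\langle\bar x,d\rangle+\|d\|^2,\qquad \theta=\mu_\sigma(x)-\mu_\sigma(\bar x)=2\lambda s-\varphi.$$
Then (2.3) and the definition of $G_\sigma$ give
$$g(x)\varphi=\langle d,Md\rangle+\lambda s^2=\langle d,Hd\rangle+4\lambda\langle\bar x,d\rangle\|d\|^2+\lambda\|d\|^4, \tag{2.4}$$
$$G_\sigma(x)=Md+\theta x=Hd+2\lambda\|d\|^2\bar x+2\lambda sd-\varphi x. \tag{2.5}$$
Thus $H$ is the Jacobian of $G_\sigma$ at $\bar x$.

**Definition 2.2** The zero $\bar x$ is *singular* if $\bar x\perp\ker M$ and $\ker H\neq\{0\}$. Otherwise it is *regular*.

**Lemma 2.2** *Let $\Gamma=\|G_\sigma(x)\|$. For $x\in V_\sigma$ near $\bar x$:*

(i) *if $\bar x$ is regular, then $|\varphi|\le C\Gamma^2$;*

(ii) *if $\bar x$ is singular, then $|\varphi|\le C\Gamma^{4/3}$ and $\|x-\bar x\|\le C\Gamma^{1/3}$.*

*Proof* Let $\Pi$ be the orthogonal projection onto $\ker M$, and write $u=\Pi d$ and $v=d-u$. All estimates refer to $d\to0$.

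(i) If $H$ is invertible, then $d=O(\Gamma)$ and $\varphi=O(\|d\|^2)$. Otherwise $\Pi\bar x\ne0$. Since $\Pi G_\sigma(x)=\theta\,\Pi x$, we get $\theta=O(\Gamma)$, and then $v=O(\Gamma)$ by (2.5). Using $2\lambda s=\theta+\varphi$ in (2.4) gives $\varphi=O(\Gamma^2+\varphi^2)$, which proves (i).

(ii) Here $\Pi\bar x=0$, so (2.5) splits into
$$\theta u=\Pi G_\sigma(x),\qquad (M+\theta I)v=(I-\Pi)G_\sigma(x)-\theta\bar x. \tag{2.6}$$
Put $w=M^\dagger\bar x$ and $\kappa=1+4\lambda\langle\bar x,w\rangle$. Inverting $M+\theta I$ on the range of $M$ yields
$$v=-\theta w+\theta^2M^\dagger w+O(|\theta|^3+\Gamma).$$
Substituting this into $\theta=2\lambda(2\langle\bar x,v\rangle+\|v\|^2+\|u\|^2)-\varphi$ gives
$$\kappa\theta=6\lambda\|w\|^2\theta^2+2\lambda\|u\|^2-\varphi+O(|\theta|^3+\Gamma). \tag{2.7}$$
Substituting it into $g(x)\varphi=\langle v,Mv\rangle+(\theta+\varphi)^2/(4\lambda)$ gives
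$$(g(\bar x)+o(1))\,\varphi=\frac{\kappa\theta^2}{4\lambda}+O(|\theta|^3+|\theta|\Gamma+\Gamma^2). \tag{2.8}$$

Suppose $\kappa\ne0$. Then $\varphi=O(\theta^2+\Gamma^2)$, and (2.7) becomes
$$(\kappa+o(1))\theta=2\lambda\|u\|^2+O(\Gamma).$$
Multiply by $\|u\|$ and use $|\theta|\|u\|\le\Gamma$ from (2.6). This gives $u=O(\Gamma^{1/3})$. Hence $\theta$ and $v$ are $O(\Gamma^{2/3})$, and $\varphi=O(\Gamma^{4/3})$.

Suppose $\kappa=0$. Then $w\ne0$, and (2.7)–(2.8) give $\theta^2+\|u\|^2=O(\Gamma)$. Hence $d=O(\Gamma^{1/2})$ and $\varphi=O(\Gamma^{3/2})$. ∎

The inversion $d\mapsto d/\|d\|^2$ turns the set $\{\varphi<0\}$ into a region bounded by a quadric. This device is akin to the stereographic coordinates of [5]. Define
$$q(z)=\langle z,Mz\rangle+\lambda(1+2\langle\bar x,z\rangle)^2=\langle z,Hz\rangle+4\lambda\langle\bar x,z\rangle+\lambda$$
and $\Omega=\{z\in V_\sigma:q(z)<0\}$. By (2.4),
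$$g(x)\varphi=\|d\|^4\,q\big(d/\|d\|^2\big)\qquad(d\ne0). \tag{2.9}$$
The next lemma has a known analogue for the trust region subproblem [20].

**Lemma 2.3** *Let $\sigma=\operatorname{sgn}\bar x\neq0$, and let $\bar x$ be a local minimizer of $F_\sigma$. Then $H\succ0$ or $M\succeq0$.*

*Proof* By (2.9), $\Omega$ is bounded. Suppose that $M\not\succeq0$. Since $\bar x\ne0$, there is $z$ with $\langle z,Mz\rangle<0$ and $\langle\bar x,z\rangle\ne0$. Scale it so that $2\langle\bar x,z\rangle=-1$. Then $z\in\Omega$.

If $\langle w,Hw\rangle\le0$ for some $w\ne0$, then $q$ is nonincreasing along one of the rays $z\pm tw$, $t\geq 0$. This contradicts the boundedness of $\Omega$. ∎

### 2.3 A uniform dichotomy

The following proposition confines slow progress to the neighborhood of a finite set.

**Proposition 2.1** *Let $X$ be compact and $\alpha\in\mathbb R$. There are $\varepsilon,C>0$ and a finite, possibly empty, set $D\subset\{F=\alpha\}$ of singular zeros of the maps $G_\sigma$ with the following property. If $x\in X$ and $\Delta:=F(x)-\alpha\in[0,\varepsilon]$, then*
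$$\Delta^{3/2}\le CR(x)^2, \tag{2.10}$$
*and moreover*
$$\Delta\le CR(x)^2\qquad\text{or}\qquad\operatorname{dist}(x,D)\le C\Delta^{1/6}. \tag{2.11}$$

*Proof* Fix $\sigma$ and a point $z$ of the compact set $Z_\sigma=X\cap\operatorname{cl}S_\sigma\cap\{F=\alpha\}$. If $G_\sigma(z)\ne0$, or if $z$ is a regular zero, then $|F_\sigma-\alpha|\le C\|G_\sigma\|^2$ near $z$ in $V_\sigma$. Otherwise Lemma 2.2(ii) holds near $z$.

Cover each $Z_\sigma$ by finitely many such open neighborhoods, and let $D$ collect the singular centers. By compactness, for a small $\varepsilon\le1$, every $x\in X\cap S_\sigma$ with $\Delta\in[0,\varepsilon]$ lies in one of the neighborhoods chosen for $\sigma$. This gives (2.10). It also gives (2.11), unless the center $z$ is singular and $R(x)^2<\Delta$. In that case $\|x-z\|\le CR(x)^{1/3}\le C\Delta^{1/6}$. ∎

## 3 PGM and convergence analysis

Let $h(x)=\|Ax-b\|^2$, $f=gF-h$ and $L\ge2\|A\|^2$. The method of [6] is as follows.

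> **Algorithm 1: PGM of Chen and Han.**
>
> Choose $x^0$ and parameters $\eta_k\in[L,\bar\eta]$. For $k=0,1,\dots$, let $x^{k+1}$ be a global minimizer of
> $$y\mapsto f(y)+\langle\nabla h(x^k)-2F(x^k)x^k,\,y-x^k\rangle+\frac{\eta_k}{2}\|y-x^k\|^2. \tag{3.1}$$

We do not use weak convexity of $f$. It can fail: for $n=1$, $A=0$ and $b=-1$, the function $f$ is $-2|x|$ plus a polynomial.

### 3.1 A closed-form step

Subproblem (3.1) can be avoided by a prox-linear model (compare [17]). Fix $\beta>0$ with $\beta^2\ge(\|A\|+1)^2+\|b\|^2$, and put
$$\eta(x)=2\beta^2+10\lambda g(x).$$
The function $y\mapsto\ell_x(y)+\eta(x)\|y-x\|^2$ is separable. Up to a constant, its $i$th term is $\eta(x)(y_i-z_i)^2-2r_i(x)|y_i|$, where
$$z=x-\frac{A^\top r(x)+\mu(x)x}{\eta(x)}.$$
Hence a global minimizer is $T(x)$, given by
$$[T(x)]_i=\epsilon_i\max\Big\{|z_i|+\frac{r_i(x)}{\eta(x)},\,0\Big\},\qquad \epsilon_i=\begin{cases}1,&z_i\ge0,\\-1,&z_i<0.\end{cases}$$
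On $V_\sigma$ we also use the gradient step
$$T_\sigma(x)=x-G_\sigma(x)/\eta(x).$$

**Lemma 3.1 (Sufficient descent)** *If $y=T(x)$, then*
$$g(y)(F(x)-F(y))\ge\beta^2\|y-x\|^2.$$
*If $x\in V_\sigma$ and $y=T_\sigma(x)$, then*
$$g(y)(F_\sigma(x)-F_\sigma(y))\ge\|G_\sigma(x)\|^2/\eta(x).$$

*Proof* We omit the argument $x$ and write $d=y-x$. By the Cauchy–Schwarz inequality, $\|r\|\le\beta\sqrt g$, so $-\beta^2\le\mu\le\lambda g$. For $y=T(x)$ we have $|y_i-z_i|\le|r_i|/\eta$. Therefore
$$\|d\|\le\frac{(\|A\|+1)\|r\|+|\mu|\|x\|}{\eta}\le\frac{2\beta^2+\lambda g}{\eta}\sqrt g\le\sqrt g.$$
It follows that $|s|\le(2\|x\|+\|d\|)\|d\|\le3\sqrt g\,\|d\|$. So the last three terms of (2.2) sum to at most $(\beta^2+10\lambda g)\|d\|^2$. Comparing the minimizer $y$ with $x$ gives $\ell_x(y)\le-\eta\|d\|^2$, which proves the first claim.

For $T_\sigma$, the same bounds apply to (2.3), and $2\langle G_\sigma,d\rangle=-2\eta\|d\|^2$. The right side of (2.3) is thus at most $-\eta\|d\|^2$. ∎

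At a zero $\bar x$ of $G_\sigma$, these bounds also give
$$H\prec\eta(\bar x)I,\qquad T_\sigma(\bar x+d)=\bar x+\Big(I-\frac{H}{\eta(\bar x)}\Big)d+O(\|d\|^2). \tag{3.2}$$

**Lemma 3.2** *For each sublevel set $X$ of $F$ there is $a>0$ such that*
$$F(x)-F(y)\ge a\max\{\|y-x\|^2,\ R(y)^2\} \tag{3.3}$$
*whenever $x\in X$ and $y$ is either $T(x)$ or the result of one step of Algorithm 1 from $x$.*

*Proof* For Algorithm 1 we argue as in [6, Lemma 3.1]. Compare the values of (3.1) at $y$ and $x$, use the $L$-smoothness of $h$, and expand $g$. This gives
$$g(y)(F(x)-F(y))\ge\Big(F(x)+\frac{\eta_k-L}{2}\Big)\|y-x\|^2\ge(\min F)\|y-x\|^2.$$
With Lemma 3.1, both steps therefore stay in the compact set $X$ and satisfy $F(x)-F(y)\ge c\|y-x\|^2$.

Let $\sigma=\operatorname{sgn}y$. Both subproblems are smooth on $S_\sigma$, so their gradients along $V_\sigma$ vanish at $y$. For Algorithm 1 this reads
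$$2G_\sigma(y)=P_\sigma\big[\nabla h(y)-\nabla h(x)+2F(x)x-2F(y)y-\eta_k(y-x)\big].$$
For $T$ it reads
$$P_\sigma\big[(A-\operatorname{diag}\sigma)^\top r(x)+\mu(x)x+\eta(x)(y-x)\big]=0.$$
Since $F$, $r$ and $\mu$ are Lipschitz on $X$, these identities and (2.1) give $R(y)\le C\|y-x\|$. ∎

### 3.2 Convergence rate

The next lemma is a standard Łojasiewicz argument (compare [1]). We state it so that it also covers restarts.

**Lemma 3.3** *Suppose that the pairs $(x^k,y^k)$ satisfy (3.3) with a common $a$, and that $F(x^{k+1})\le F(y^k)$. Put $\alpha^*=\lim F(x^k)$ and $\Delta_k=F(x^k)-\alpha^*$. Then*
$$\Delta_N=O(N^{-2}),\qquad\sum_{k=N}^{2N-1}\|y^k-x^k\|=O(\Delta_N^{1/4}).$$

*Proof* All the points lie in one sublevel set. By (3.3) and (2.10) at $y^k$, there is $c\le1$ such that, for large $k$,
$$1\ge\Delta_k\ge\Delta_{k+1}+c\Delta_{k+1}^{3/2}.$$
Since $1-(1+t)^{-1/2}\ge t/4$ on $[0,1]$, we obtain $\Delta_{k+1}^{-1/2}-\Delta_k^{-1/2}\ge c/4$ as long as $\Delta_{k+1}>0$. This proves the first estimate.

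By the Cauchy–Schwarz inequality, the sum is at most $(N\Delta_N/a)^{1/2}$. The first estimate gives $N\Delta_N=O(\Delta_N^{1/2})$. ∎

**Theorem 3.1** *Let $\{x^k\}$ be generated by Algorithm 1, or by $x^{k+1}=T(x^k)$.*

(i) *The sequence converges to a point $x^*$, with $\|x^k-x^*\|=O(k^{-1/2})$ and $F(x^k)-F(x^*)=O(k^{-2})$.*

(ii) *If $\lambda$ lies outside a finite set depending only on $(A,b)$, the convergence is R-linear.*

*Proof* (i) Apply Lemma 3.3 with $y^k=x^{k+1}$, and sum its second estimate over $N=k,2k,4k,\dots$.

(ii) We show that singular zeros exist for only finitely many $\lambda$. Fix $\sigma$, write $B=B_\sigma$, and define
$$x(t)=(B^\top B+tI)^\dagger B^\top b,\qquad\Lambda(t)=\frac{t\,g(x(t))+\|Bx(t)-b\|^2}{g(x(t))^2}.$$
These functions do not depend on $\lambda$. A singular zero $\bar x$ with $t=\mu_\sigma(\bar x)$ satisfies $\bar x=x(t)$ and $\lambda=\Lambda(t)$.

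Only finitely many $t$ make $B^\top B+tI$ noninvertible. Away from them, $\Lambda$ is rational. Differentiating, with $B^\top(Bx(t)-b)=-t\,x(t)$, gives
$$g(x(t))\Lambda'(t)=1+4\Lambda(t)\big\langle x(t),(B^\top B+tI)^{-1}x(t)\big\rangle.$$
At a singular zero the right side equals $\det H/\det M=0$. A rational function has finitely many critical values, so the claim follows.

For all other $\lambda$, the set $D$ in Proposition 2.1 is empty. Then (2.11) and (3.3) give $\Delta_k\ge(1+c)\Delta_{k+1}$ for large $k$. Together with $a\|x^{k+1}-x^k\|^2\le\Delta_k$, this proves (ii). ∎

## 4 PGM with restarts and convergence analysis

We now remove the exceptional cases and improve the quality of the limit. The method works in epochs of doubling length. At the end of each epoch, it estimates a sign cell and restarts a gradient iteration from several points.

> **Algorithm 2: PGM with restarts.**
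>
> Choose $x^1\in\mathbb R^n$ and one of the two rules in Step 3. For $N=1,2,4,\dots$, perform the following steps.
>
> **1.** Compute $y^k=T(x^k)$ for $N\le k\le2N-1$, where $x^{k+1}=y^k$ for $k<2N-1$. Put $p=y^{2N-1}$.
>
> **2.** Put $\delta=N^{-1/4}$. Let $\tau_i=\operatorname{sgn}p_i$ if $|p_i|>\delta$, and $\tau_i=0$ otherwise. Put $\hat p=P_\tau p$.
>
> **3.** Choose a family $\Sigma$ of sign vectors.
> - *Basic rule:* $\Sigma=\{\tau\}$.
> - *Extended rule:* $\Sigma$ consists of all $\sigma$ such that $\sigma_i=\tau_i$ when $\tau_i\ne0$, and $|[A^\top r(p)]_i-\sigma_ir_i(p)|\le\delta$ when $\tau_i=0\ne\sigma_i$.
>
> **4.** Carry out the following auxiliary runs.
> - *Warm run:* $N$ steps of $T_\tau$ from $\hat p$.
> - *Cold run:* $N$ steps of $T_\tau$ from $0$.
> - *Probes:* $\lfloor N/(2n|\Sigma|)\rfloor$ steps of $T_\sigma$ from each of $\hat p\pm\delta e_i$, for all $\sigma\in\Sigma$ and all $i$ with $\sigma_i\neq0$. The probes are skipped if this number of steps is zero.
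>
> **5.** Let $x^{2N}$ have the least value of $F$ among $p$ and those iterates $y$ of Step 4 that satisfy
> $$\|y-p\|^8\le F(x^N)-F(y). \tag{4.1}$$

An epoch contains at most $4N$ steps, each costing $O(1)$ products with $A$ and $A^\top$. Hence $x^k$ is reached after $O(k)$ such products. The runs can be performed one after another, with $O(n)$ storage besides $A$.

Several ingredients have precedents. Thresholding above an error bound is the identification principle of [10]. Nearly active pieces are enumerated in [19], and perturbations are used to leave saddle points in [15]. The sign invariance of a run from the origin, used in Lemma 4.1, comes from work on trust region and cubic regularization subproblems [2, 4].

### 4.1 The auxiliary runs near a minimizer

**Lemma 4.1** *Let $\tau=\operatorname{sgn}\bar x$, and let $\bar x$ be a local minimizer of $F$ on $V_\tau$. There are $C>0$ and $\rho\in(0,1)$ such that, for every $\hat p\in V_\tau$ near $\bar x$ and every $N\ge1$, one of the points $y=T_\tau^N(\hat p)$ and $y=T_\tau^N(0)$ satisfies*
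$$F(y)\le F(\bar x)+C\rho^N,\qquad\|y-\bar x\|\le C(\|\hat p-\bar x\|+\rho^N).$$

*Proof* The case $\tau=0$ is trivial. Otherwise $\bar x$ is a zero of $G_\tau$, and we use the notation of Section 2.2.

*Case 1: $\bar x$ is regular.* Choose a ball $U\subset S_\tau$ around $\bar x$ such that $\varphi\ge0$ on $U\cup T_\tau(U)$ and $\varphi\le C\|G_\tau\|^2$ on $U$. For $y\in U$, Lemma 3.1 gives
$$\varphi(T_\tau y)\le\rho\,\varphi(y),\qquad\|T_\tau y-y\|\le C\sqrt{\varphi(y)}$$
with some $\rho\in(0,1)$. Also $\varphi(\hat p)\le C\|\hat p-\bar x\|^2$. So, while the warm run stays in $U$, its total length is at most $C\|\hat p-\bar x\|$. For $\hat p$ close to $\bar x$, induction shows that it never leaves $U$. Both estimates follow.

*Case 2: $\bar x$ is singular.* By Lemma 2.3, $M\succeq0$. Take coordinates in an orthonormal eigenbasis of $M$, with eigenvalues $m_j$. Let $W$ be spanned by the basis vectors for which $\bar x_j\ne0$. For these $j$ we have $m_j>0$, because $\bar x\perp\ker M$. Since $B_\tau^\top b=M\bar x$,
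$$[T_\tau(y)]_j=\Big(1-\frac{m_j+\theta(y)}{\eta(y)}\Big)y_j+\frac{m_j\bar x_j}{\eta(y)}.$$
The factor in parentheses is positive, since $m_j+\theta(y)\le\beta^2+\lambda g(y)$. Hence every iterate $y$ of the cold run lies in $W$ and satisfies $y_j\bar x_j\ge0$.

Continue the cold run indefinitely. By Lemma 3.1 and the coercivity of $F_\tau$, it is bounded and each cluster point $\bar y$ is a zero of $G_\tau$. Thus
$$(m_j+\theta(\bar y))\,\bar y_j=m_j\bar x_j.$$
Together with $\bar y_j\bar x_j\ge0$, this forces $m_j+\theta(\bar y)>0$ whenever $\bar x_j\ne0$. So both $M$ and $M+\theta(\bar y)I$ are positive definite on $W$. By (2.3), each of $\bar x$ and $\bar y$ is then the unique minimizer of $F_\tau$ on $W$. Hence $\bar y=\bar x$, and the cold run converges to $\bar x$.

Finally, $W$ is invariant under $H$, and $H\succ0$ on $W$. By (3.2), the convergence is linear. The estimate for $F$ follows from local Lipschitz continuity. ∎

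### 4.2 Escape from other points

A probe decreases $F_\sigma$, which need not equal $F$ outside $\operatorname{cl}S_\sigma$. We must therefore show that some probe both decreases the value and ends in the right cell.

**Lemma 4.2** *Let $\bar x\in\operatorname{cl}S_\sigma$ and $G_\sigma(\bar x)=0$. Assume that points with $F<F(\bar x)$ accumulate at $\bar x$ within $S_\sigma$, but not within $\operatorname{cl}S_\sigma\setminus S_\sigma$. Let $\delta\to0$ along a sequence, and let $\hat p\in V_\sigma$ satisfy $\|\hat p-\bar x\|=o(\delta)$.*

*Then, for all small $\delta$, one of the runs of $T_\sigma$ from $\hat p\pm\delta e_i$, $\sigma_i\neq0$, reaches within $O(\log(1/\delta))$ steps a point $y$ with*
$$\|y-\bar x\|\le C\delta,\qquad F(y)\le F(\bar x)-c\delta^4.$$

*Proof* Let
$$K=\{d\in V_\sigma:\sigma_id_i>0\text{ whenever }\sigma_i\ne0=\bar x_i\}.$$
This is an open cone in $V_\sigma$, and $\partial K$ denotes its boundary there. For small $d\in V_\sigma$, the point $\bar x+d$ lies in $S_\sigma$ exactly when $d\in K$. It lies in $\operatorname{cl}S_\sigma\setminus S_\sigma$ exactly when $d\in\partial K$. Inversion preserves rays from the origin, so by (2.9) the assumption says that
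$$\Omega\cap K\text{ is unbounded},\qquad\Omega\cap\partial K\text{ is bounded}. \tag{4.2}$$
In particular, $H$ is not positive definite. Fix $z^l\in\Omega\cap K$ with $\|z^l\|\to\infty$.

*Claim.* Suppose that $tw\in\Omega$ for all large $t$. Then $w\notin\partial K$. If moreover all the rays $\{z^l+tw:t\ge0\}$ lie in $\Omega$, then either $w\in K$, or $z^l=-t_lw+O(1)$ with $t_l\to\infty$.

The first assertion follows from (4.2). If one of the rays misses $\partial K$, then it stays in $K$, so $w\in\operatorname{cl}K\setminus\partial K=K$. Otherwise every ray meets the bounded set $\Omega\cap\partial K$, which gives the second alternative. This proves the claim.

Write $\gamma=1/\eta(\bar x)$. For a probe direction $\xi=\pm e_i$, put $d_k=T_\sigma^k(\hat p+\delta\xi)-\bar x$.

*Case 1: $H$ has a negative eigenvalue.* Choose $e_i\in V_\sigma$ not orthogonal to the corresponding eigenspace. By (3.2), $I-\gamma H$ expands the negative eigenspaces of $H$ and expands no other. So, for a fixed large $m$, the vector $\zeta=(I-\gamma H)^me_i$ satisfies $\langle\zeta,H\zeta\rangle<0$.

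After passing to a subsequence, one of $w=\pm\zeta$ satisfies $\langle\nabla q(z^l),w\rangle\le0$ for all $l$. Then $q$ decreases along all the rays in the claim, so $w\in K$ or $-w=\lim z^l/t_l\in\operatorname{cl}K$. Neither of $\pm\zeta$ lies in $\partial K$, so one of them lies in $K$.

The two probes give $d_m=\pm\delta\zeta+o(\delta)$. Hence one of them has $d_m\in K$, and (2.4) gives $g\varphi=\delta^2\langle\zeta,H\zeta\rangle+o(\delta^2)$. This settles Case 1.

In the remaining cases, $H\succeq0$ and $\ker H\ne\{0\}$. Let $Q$ be the orthogonal projection onto $\ker H$, and write $v_k=d_k-Qd_k$. Choose $\nu\in(0,1)$ bounding the norm of $I-\gamma H$ on the range of $H$, and put $m=\lceil\log\delta/\log\nu\rceil$. We have $\|I-\gamma H\|\le1$ and $m\delta^2=o(\delta)$. So (3.2) and induction give, uniformly for $k\le2m$,
$$\|d_k\|\le2\delta,\qquad Qd_k=\delta Q\xi+o(\delta),\qquad\|v_k\|\le2\nu^k\delta+O(\delta^2). \tag{4.3}$$
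In particular, $v_k=O(\delta^2)$ for $m\le k\le2m$.

*Case 2: $H\succeq0$ and $Q\bar x\ne0$.* Choose $\xi=\pm e_i$ so that $\zeta=Q\xi$ satisfies $\langle\bar x,\zeta\rangle<0$. Then
$$q(z+t\zeta)=q(z)+4\lambda t\langle\bar x,\zeta\rangle,$$
and the claim applies to $w=\zeta$. Its second alternative would give $q(z^l)\to+\infty$, so $\zeta\in K$. By (4.3), $d_m\in K$ for small $\delta$, and (2.4) gives
$$g\varphi=4\lambda\delta^3\langle\bar x,\zeta\rangle\|\zeta\|^2+o(\delta^3).$$
This settles Case 2.

*Case 3: $H\succeq0$ and $Q\bar x=0$.* Now $q$ is invariant under translations by $\ker H$, and it is minimized at $z^\circ=-2\lambda H^\dagger\bar x$. Since $\Omega\neq\emptyset$, we have $q(z^\circ)<0$. Thus $\Omega=E+\ker H$, where $E$ is a bounded open ellipsoid centered at $z^\circ$ in the range of $H$.

Choose $e_i\in V_\sigma$ with $\zeta=Qe_i\ne0$, and put $v^\circ=\delta^2\|\zeta\|^2z^\circ$. Consider either probe $\xi=\pm e_i$. For $m\le k\le2m$ we have $s=O(\delta^2)$ and $\varphi=O(\delta^4)$. Hence (2.5) gives
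$$G_\sigma(\bar x+d_k)=H(v_k-v^\circ)+o(\delta^2),$$
and so, uniformly in these $k$,
$$v_{k+1}-v^\circ=(I-\gamma H)(v_k-v^\circ)+o(\delta^2).$$
It follows that $v_{2m}=v^\circ+o(\delta^2)$. The inverted endpoints $z^\pm=d_{2m}/\|d_{2m}\|^2$ of the two probes therefore satisfy
$$(I-Q)z^\pm\to z^\circ,\qquad\delta\,Qz^\pm\to\pm\zeta/\|\zeta\|^2. \tag{4.4}$$
By (2.9), both probes end with $g\varphi=\delta^4\|\zeta\|^4q(z^\circ)+o(\delta^4)$.

It remains to show that one of $z^\pm$ lies in $K$. By (4.2), for a fixed large $t$, the set $\{z\in\Omega:\|Qz\|>t\}$ meets $K$ and misses $\partial K$. Hence one of its connected components lies in $K$. This set is connected if $\dim\ker H\ge2$. Otherwise it has two components, distinguished by the sign of $\langle z,\zeta\rangle$. By (4.4), every component contains $z^+$ or $z^-$ for small $\delta$. ∎

### 4.3 Global linear convergence

We can now prove the main result.

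**Theorem 4.1** *Let $A\in\mathbb R^{n\times n}$, $b\ne0$, $\lambda>0$ and $x^1\in\mathbb R^n$ be arbitrary. Let $\{x^k\}$ be generated by Algorithm 2 with either rule.*

(i) *There are $x^*\in\mathbb R^n$, $C>0$ and $\rho\in(0,1)$ such that, for all $k$,*
$$\|x^k-x^*\|\le\sum_{j\ge k}\|x^{j+1}-x^j\|\le C\rho^k,\qquad0\le F(x^k)-F(x^*)\le C\rho^k.$$

(ii) *The point $x^*$ is directionally stationary, and it is a local minimizer of $F$ on $V_{\operatorname{sgn}x^*}$.*

(iii) *If the extended rule is used, or if $x^*$ is nondegenerate, then $x^*$ is a local minimizer of $F$ on $\mathbb R^n$.*

*Proof* By Lemma 3.2 and Step 5, Lemma 3.3 applies. We use its notation $\alpha^*$ and $\Delta_k$. Below, $N$ ranges over the powers of two.

*Step 1: identification and exclusion.* Suppose that $\|p-\bar x\|=o(\delta)$ along infinitely many epochs, for a fixed $\bar x$. In all late epochs of this subsequence,
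$$\tau=\operatorname{sgn}\bar x,\qquad\|\hat p-\bar x\|\le\|p-\bar x\|. \tag{4.5}$$
If in addition $F(\bar x)=\alpha^*$, we claim the following.

(E) No $\sigma$ that satisfies the assumptions of Lemma 4.2 at $\bar x$ belongs to $\Sigma$ in infinitely many of these epochs.

Suppose that some $\sigma$ does. By (4.5), $\hat p\in V_\sigma$ and $\|\hat p-\bar x\|=o(\delta)$. Each probe has at least $\lfloor N/(2n3^n)\rfloor$ steps, whereas Lemma 4.2 needs $O(\log N)$. So in a late epoch some probe iterate $y$ satisfies
$$\|y-p\|^8=O(\delta^8),\qquad F(x^N)-F(y)\ge\alpha^*-F(y)\ge c\delta^4.$$
This point passes (4.1). Then $F(x^{2N})<\alpha^*$, which is impossible.

*Step 2: progress in one epoch.* We show that, for some $\rho_0\in(0,1)$ and all large $N$,
$$\Delta_{2N}\le C\rho_0^N. \tag{4.6}$$
Apply Proposition 2.1 with $X=\{F\le F(x^1)\}$ and $\alpha=\alpha^*$. If every $y^k$ of the epoch satisfies the first alternative of (2.11), then (3.3) gives $\Delta_k\ge(1+c)\Delta_{k+1}$ throughout the epoch. This yields (4.6).

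Otherwise some $y^k$ of the epoch is within $C\Delta_N^{1/6}$ of a point $\bar x\in D$. By Lemma 3.3,
$$\|p-\bar x\|\le C\Delta_N^{1/6}+C\Delta_N^{1/4}=O(\Delta_N^{1/6})=O(N^{-1/3})=o(\delta). \tag{4.7}$$
Since $D$ is finite, we need only consider points $\bar x$ that arise in infinitely many epochs. For such a point, (4.5) holds eventually. By its construction, $\bar x$ lies in some $\operatorname{cl}S_\sigma$ with $G_\sigma(\bar x)=0$, so (2.1) gives $G_\tau(\bar x)=0$.

If $\bar x$ were not a local minimizer of $F$ on $V_\tau$, then $\tau$ would satisfy the assumptions of Lemma 4.2 at $\bar x$. Since $\tau\in\Sigma$, this contradicts (E).

So Lemma 4.1 applies, with constants that can be chosen uniformly over these finitely many points. It provides an auxiliary iterate $y$ with
$$F(y)\le\alpha^*+C_1\rho_1^N,\qquad\|y-p\|\le C(\Delta_N^{1/6}+\rho_1^N).$$
If $\Delta_N\le2C_1\rho_1^N$, then (4.6) follows by monotonicity. Otherwise, for large $N$,
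$$\|y-p\|^8\le C\Delta_N^{4/3}\le\Delta_N/2\le F(x^N)-F(y).$$
Thus $y$ passes (4.1), and $\Delta_{2N}\le C_1\rho_1^N$. This proves (4.6).

*Step 3: proof of (i).* For $N\le k<2N$, (4.6) gives
$$\Delta_k\le\Delta_N\le C\rho_0^{N/2}\le C\rho_0^{k/4}.$$
By (3.3) and (4.1),
$$\|x^{k+1}-x^k\|\le(\Delta_N/a)^{1/2}+\Delta_N^{1/8}\le C\rho_0^{k/32}.$$
Summing proves (i).

*Step 4: proof of (ii).* For every $y$, the definition of $T$ gives
$$\ell_{x^k}(y^k)+\eta(x^k)\|y^k-x^k\|^2\le\ell_{x^k}(y)+\eta(x^k)\|y-x^k\|^2.$$
Both $x^k$ and $y^k$ tend to $x^*$, so $\ell_{x^*}(y)\ge-\eta(x^*)\|y-x^*\|^2$. By (2.2), $F(y)\ge F(x^*)-C\|y-x^*\|^2$. Hence $x^*$ is directionally stationary, and $R(x^*)=0$.

By (i) and (3.3), $\|p-x^*\|=o(\delta)$ along all epochs. So (4.5) and (E) hold with $\bar x=x^*$. Applying (E) to $\sigma=\operatorname{sgn}x^*$ completes (ii).

*Step 5: proof of (iii).* Suppose that $x^*$ is not a local minimizer. Among the cells in which points with $F<F(x^*)$ accumulate at $x^*$, choose $S_\sigma$ of least dimension. The set $\operatorname{cl}S_\sigma\setminus S_\sigma$ is a finite union of cells of lower dimension. So the accumulation assumption of Lemma 4.2 holds.

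We check that $G_\sigma(x^*)=0$. The components with $x_i^*\ne0$ vanish by (2.1), since $R(x^*)=0$. If $x_i^*=0\ne\sigma_i$, directional stationarity gives $\sigma_i[G_\sigma(x^*)]_i\ge0$. If this inequality were strict, then setting the $i$th coordinate to zero would decrease $F$ at every point of $S_\sigma$ near $x^*$. That contradicts the choice of $\sigma$.

Thus $\sigma$ satisfies all the assumptions of Lemma 4.2, and by (2.1),
$$[A^\top r(x^*)]_i=\sigma_ir_i(x^*)\qquad\text{whenever }x_i^*=0\ne\sigma_i.$$
If $x^*$ is nondegenerate, this forces $\sigma=\operatorname{sgn}x^*$, which belongs to $\Sigma$ in all late epochs. Under the extended rule, $\sigma\in\Sigma$ in all late epochs because $r$ is Lipschitz and $\|p-x^*\|=o(\delta)$. Either conclusion contradicts (E). ∎

The next proposition shows that the basic rule suffices for almost all data.

**Proposition 4.1** *Fix $b\ne0$ and $\lambda>0$. For Lebesgue almost every $A$, every point with $R(x)=0$ is nondegenerate. For such $A$, Algorithm 2 with the basic rule converges R-linearly to a local minimizer from every initial point.*

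*Proof* Fix $\sigma$ and an index $i$ with $\sigma_i=0$. The operator $B_\sigma$ and the map $G_\sigma$ do not depend on the $i$th column $a_i$ of $A$. For almost every choice of the other columns, $B_\sigma^\top B_\sigma$ has simple eigenvalues, because its discriminant is a nonzero polynomial.

For such a choice, every zero $\bar x$ of $G_\sigma$ is isolated. For singular zeros this follows from Lemma 2.2(ii). At a regular zero, $H$ is invertible. Indeed, suppose that $\Pi\bar x\ne0$ and $Hw=0$. Applying $\Pi$ gives $\langle\bar x,w\rangle=0$, and then $Mw=0$. Since $\dim\ker M=1$, it follows that $w=0$.

Hence $G_\sigma$ has countably many zeros. At each of them, $\bar r=B_\sigma\bar x-b\ne0$: otherwise $0=G_\sigma(\bar x)=\lambda g(\bar x)\bar x$, which would give $b=0$. The conditions $\langle a_i,\bar r\rangle=\pm\bar r_i$ therefore confine $a_i$ to countably many hyperplanes. The exceptional set of matrices is semialgebraic, hence measurable, and it is null by Fubini's theorem. Take the union over $\sigma$ and $i$. ∎

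**Remark 4.1** At a nondegenerate limit, the two rules eventually coincide. If $j$ coordinates of the limit violate nondegeneracy, the extended family can have up to $3^j$ members. This does not increase the step budget of an epoch, but it can delay the probes for a time exponential in $j$.

## 5 Examples

The first example shows that Theorem 3.1(i) is sharp.

**Example 5.1** Let $n=1$ and $A=b=\lambda=1$. The equation $t-|t|=1$ is infeasible, and
$$F(t)=1+\frac{t^4}{1+t^2}\quad(t\ge0),\qquad f(t)=2|t|+t^4+4\min\{t,0\}^2.$$
In particular, $F$ has no KŁ exponent below $3/4$ at $0$.

Run Algorithm 1 with $\eta_k\equiv\eta\ge2$ from any $t_0>0$, and denote the iterates by $t_k$. Subproblem (3.1) is strongly convex. Its derivative at $y>0$ is
$$4y^3+\eta(y-t_k)-\frac{2t_k^5}{1+t_k^2}.$$
This is negative as $y\downarrow0$ and positive at $y=t_k$. Hence $0<t_{k+1}<t_k$. The limit $t$ satisfies $4t^3=2t^5/(1+t^2)$, so $t=0$.

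It follows that $t_k-t_{k+1}=(4/\eta+o(1))t_k^3$, and so $t_{k+1}^{-2}-t_k^{-2}\to8/\eta$. Therefore
$$t_k\sim\Big(\frac{\eta}{8k}\Big)^{1/2},\qquad F(t_k)-F(0)\sim\Big(\frac{\eta}{8k}\Big)^2.$$

The second example shows that identifying the signs is not enough, which explains the cold run.

**Example 5.2** Let
$$A=\begin{pmatrix}2&1\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}2\\3\end{pmatrix},\qquad\lambda=1.$$
The second equation, $x_2-|x_2|=3$, is infeasible. On the cell with $\tau=(1,1)$,
$$F(x)=5+\frac{(x_1+x_2-2)^2+(\|x\|^2-2)^2}{1+\|x\|^2}.$$
So $\bar x=(1,1)^\top$ is a strict local minimizer. It is a singular zero of $G_\tau$, with $\mu(\bar x)=0$.

Near $\bar x$ we have $T=T_\tau$. This map multiplies $x_1-x_2$ by the positive factor $1-\mu(x)/\eta(x)$, which tends to $1$ as $x\to\bar x$. Hence an orbit that approaches $\bar x$ off the diagonal cannot converge R-linearly, although its signs are correct. The cold run stays on the diagonal, and it converges linearly to $\bar x$ by Case 2 of Lemma 4.1.

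## 6 Conclusion

For the Tikhonov regularized correction of an AVE, the iterates of the PGM of Chen and Han converge at the sharp worst-case rate $O(k^{-1/2})$. Closed-form steps combined with restarts give R-linear convergence on every instance, while multiplying the number of steps by at most four. The limit is a local minimizer for almost every matrix under the basic rule, and for every instance under the extended rule. We have not bounded the constants in terms of the data, and the practical performance of the method remains to be tested.
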